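# Fast-Rate Equilibrium Learning in Potential Games: Fourth-Root and Sixth-Root Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Potential games are a standard model of cooperative multi-agent learning. With $n$ agents and $A$ actions each, a pure $\varepsilon$-Nash equilibrium can be learned from about $A/\varepsilon^3$ noisy plays by sequential best responses, or from about $A^n/\varepsilon^2$ plays by estimating the whole game. The lower bound of Song, Mei and Bai (2022) is of order $A/\varepsilon^2$. We close this gap. For every fixed $n\ge2$, the minimax sample complexity is, up to one logarithmic factor,
$$\frac{A}{\varepsilon^2}\,\min\Big\{\frac1\varepsilon,\;A^{(n-2)/4},\;A^{(n-1)/6}\Big\},$$
and we determine it for action sets of unequal sizes as well. Thus two agents learn an equilibrium almost as cheaply as one agent solves a bandit, while the rate $\varepsilon^{-2}$ costs $A^{5/4}$ for three agents and $A^{(n+5)/6}$ for $n\ge4$. The upper bound comes from a noisy local search algorithm that works on every graph. The lower bound comes from an adversary lemma for noisy queries. Furthermore, we extend the algorithm to Markov potential games with online exploration. There, two agents learn a deterministic $\varepsilon$-Nash equilibrium in $\tilde O(H^6S^2(A_1+A_2)/\varepsilon^2)$ episodes.

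## 1. Introduction

Agents that share a reward, or whose incentives are aligned by a potential function, always have a pure Nash equilibrium (Monderer and Shapley, 1996). They can reach one by improving their actions one at a time. When rewards are unknown and noisy, every improvement must be found from samples. Song, Mei and Bai (2022) analysed this scheme and obtained a sample complexity of order $\sum_iA_i/\varepsilon^3$, where $A_i$ is the number of actions of agent $i$. They also proved a lower bound of order $\sum_iA_i/\varepsilon^2$ for pure equilibria. Model-based learning attains the exponent $\varepsilon^{-2}$, but pays $\prod_iA_i$ (Liu et al., 2021).

These bounds leave two questions open. Firstly, can the fast rate $\varepsilon^{-2}$ be combined with a linear dependence on the number of actions? This is unclear even for two agents. Secondly, when it cannot, how much does the fast rate cost?

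We answer both. Let $A=\max_iA_i$, let $N=\prod_iA_i$, and define
$$\kappa=\max\Big\{1,\ \min\big\{(N/A^2)^{1/4},\,(N/A)^{1/6}\big\}\Big\}.\tag{1}$$
We prove that the sample complexity of pure equilibria is $A\varepsilon^{-2}\min\{\kappa,1/\varepsilon\}$, up to a logarithm and a polynomial in $n$. Table 1 shows the coefficient of $\varepsilon^{-2}$ for equal action sets.

| Agents | Estimating the whole game | Aldous's algorithm with repeated queries | This work (optimal) |
|---|---|---|---|
| $2$ | $A^2$ | $A^{3/2}$ | $A$ |
| $3$ | $A^3$ | $A^2$ | $A^{5/4}$ |
| $n\ge4$ | $A^n$ | $A^{(n+1)/2}$ | $A^{(n+5)/6}$ |

*Table 1: Coefficient of $\varepsilon^{-2}$ for fixed $n$, omitting logarithms.*

The algorithm starts from the observation that a best response is expensive only when many actions are nearly tied. Along an improving sequence, a given joint action can be nearly tied only a few times. A long and expensive sequence therefore requires many joint actions of high value, and random sampling can find one of these. This gives the fourth root in (1). The sixth root comes from exploring the high-value region at a coarse accuracy.

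To show that nothing better is possible, we prove a lower-bound lemma that applies even when the learner plays every joint action many times. Finally, we use our algorithm as a stage-game solver and obtain the coefficient $A\kappa$ in Markov potential games.

## 2. Preliminaries

We first state the learning problem, then reduce it to local search, and then examine the existing approaches.

### 2.1 Problem Formulation and Notation

There are $n\ge2$ agents, and agent $i$ has $A_i\ge2$ actions. The set $V$ of joint actions has size $N$. Agent $i$ has utility $u_i:V\to[0,1]$. The game is a *potential game* if some $\Phi:V\to\mathbb R$ satisfies
$$u_i(x_i',x_{-i})-u_i(x)=\Phi(x_i',x_{-i})-\Phi(x)\qquad\text{for all } i,\ x,\ x_i'.$$
It is an *identical-interest game* if all the $u_i$ are equal. A joint action $x$ is a *pure $\varepsilon$-Nash equilibrium* if no agent gains more than $\varepsilon$ by changing its own action.

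In one *play*, a central learner chooses $x\in V$ and observes a reward vector in $[0,1]^n$. Its conditional mean given the past is $(u_i(x))_i$. Let $T^*$ be the least number of plays with which some algorithm outputs a pure $\varepsilon$-Nash equilibrium, with probability at least $2/3$, in every potential game with the given action sets.

For $x,y\in V$ and $0\le k\le n$, write
$$[x,y]_k=(y_1,\dots,y_k,x_{k+1},\dots,x_n).$$
This is the joint action after the first $k$ agents have switched from $x$ to $y$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.2 From Individual Rewards to Local Search

The potential is not observed, but it can be sampled by switching the agents one after another.

**Lemma 1 (Sequential Decomposition).** *For all $o,x\in V$,*
$$\Phi(x)-\Phi(o)=\sum_{k=1}^n\Big(u_k([o,x]_k)-u_k([o,x]_{k-1})\Big).$$

Indeed, the $k$-th term equals $\Phi([o,x]_k)-\Phi([o,x]_{k-1})$. This is the path identity of Monderer and Shapley (1996). The same telescoping over agents is used for advantage functions by Kuba et al. (2021) and Zhong et al. (2024).

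Fix $o$. By Lemma 1, $n+1$ plays give one $[0,1]$-valued unbiased sample of
$$f(x)=\frac12+\frac{\Phi(x)-\Phi(o)}{2n}.\tag{2}$$
It therefore suffices to solve *noisy local search*. In this problem we are given a graph with $N\ge2$ vertices and $[0,1]$-valued unbiased samples of a function $f$ on its vertices. The closed neighbourhood $\Gamma(x)$ of each vertex has at most $d\le N$ elements. We seek an *$\varepsilon$-local maximum*, that is, a vertex $x$ with $g(x)-f(x)\le\varepsilon$, where $g(x)=\max_{v\in\Gamma(x)}f(v)$.

In a game, two joint actions are adjacent if they differ in one coordinate, and we may take $d=\sum_iA_i$. The pure $\varepsilon$-Nash equilibria are exactly the $\varepsilon/(2n)$-local maxima of (2).

### 2.3 Analysis of Existing Approaches

Sequential best response makes up to $O(1/\varepsilon)$ improvements. Its analysis charges each of them the worst-case cost $\tilde O(d/\varepsilon^2)$ of a bandit problem, and does not ask whether all these problems can be hard in the same game.

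Estimating the whole game costs $\tilde O(N/\varepsilon^2)$. This suffices for a global maximum, so it takes no advantage of the weaker goal.

Aldous (1983) finds a local maximum with $O(\sqrt{Nd})$ noiseless queries, by climbing from the best of many random vertices. Repeating every query gives $\tilde O(\sqrt{Nd}/\varepsilon^2)$ noisy samples. However, this evaluates every vertex to accuracy $\varepsilon$, although most could be rejected after a coarse estimate.

## 3. Our Methods

Section 3.1 bounds the total cost of an improving sequence, and Section 3.2 builds the local search algorithm on this bound. Section 3.3 gives the matching lower bound. Section 3.4 treats Markov games.

### 3.1 Racing Ascent

To *estimate a vertex to accuracy $\eta$* means to average $\lceil L/\eta^2\rceil$ fresh samples, where $L\ge1$ is a logarithmic factor set in Appendix A. The estimate $\hat f$ is *accurate* if its error is at most $\eta$. Algorithm 1 selects each move by successive elimination (Even-Dar et al., 2006).

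> **Algorithm 1: Racing Ascent from $x$**
>
> Repeat the following.
> 1. Make every vertex of $\Gamma(x)$ active. For $k=0,\dots,\lceil\log_2(16/\varepsilon)\rceil$, estimate the active vertices to accuracy $2^{-k}$, and discard those more than $2^{1-k}$ below the largest estimate. Let $y$ have the largest estimate in the last round.
> 2. Estimate $x$ and $y$ to accuracy $\varepsilon/8$. If $\hat f(y)-\hat f(x)\le5\varepsilon/8$, return $x$. Otherwise, move to $y$.

**Lemma 2 (Amortised Cost of Ascent).** *Suppose that all estimates are accurate. Then every move increases $f$ by more than $3\varepsilon/8$, every iteration uses $O(dL/\varepsilon^2)$ samples, and the output is an $\varepsilon$-local maximum. Moreover, if the initial vertex has value at least $\theta-h\varepsilon$ for some $\theta$ and $h\ge0$, then the whole run uses*
$$O\Big(\frac{L}{\varepsilon^2}\Big(d(h+1)+\big|\{v:f(v)>\theta\}\big|\Big)\Big)$$
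*samples.*

The proof is in Appendix A.1. The number of moves does not appear in this bound, because the cost of rejecting a vertex decays like $t^{-2}$ once the ascent is $t$ moves above it.

### 3.2 Sample, Climb and Flood (SCF)

Lemma 2 calls for a starting point close to a level $\theta$ that few vertices exceed. We obtain one from Aldous's random start, run at a coarse accuracy $\Delta=r\varepsilon$. After $O(r)$ further moves, the ascent is several multiples of $\Delta$ above $\theta$. Coarse estimates then suffice to map the region in which it can continue.

> **Algorithm 2: SCF**
>
> Let $r=\lceil\min\{(N/d^2)^{1/4},(N/d)^{1/6}\}\rceil$ and $\Delta=r\varepsilon$. If $\Delta>1$, run Algorithm 1 from any vertex and return its output.
> 1. **Sample.** Draw $dr^3$ independent uniform vertices and estimate each to accuracy $\Delta$. Let $x_0$ have the largest estimate $\hat\theta$.
> 2. **Climb.** Run Algorithm 1 from $x_0$, and return its output if it stops. If $r^2>d$, interrupt it after $24r$ moves, at a vertex $z$.
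> 3. **Flood.** To *test* a vertex, estimate it to accuracy $\Delta$ and admit it to a set $\mathcal C$ if the estimate exceeds $\hat\theta+2\Delta$. Test $z$, and continue until every neighbour of $\mathcal C$ has been tested once.
> 4. Run Algorithm 1 from the vertex of $\mathcal C$ with the largest estimate, and return its output.

**Theorem 3.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/3]$. On every graph, with probability at least $1-\delta$, SCF returns an $\varepsilon$-local maximum after*
$$O\Big(\frac d{\varepsilon^2}\min\Big\{r,\frac1\varepsilon\Big\}\log\frac N{\varepsilon\delta}\,\log\frac1\delta\Big)$$
*samples.*

The proof is in Appendix A.2. Aborting at this budget makes the sample bound deterministic. In a game we have $A\le d\le nA$ and $r\le2\kappa$. Applying Theorem 3 to (2), with accuracy $\varepsilon/(2n)$, gives the following.

**Corollary 4.** *In every potential game, a pure $\varepsilon$-Nash equilibrium can be found with probability at least $1-\delta$ from*
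$$O\Big(\frac{n^4A}{\varepsilon^2}\min\Big\{\kappa,\frac n\varepsilon\Big\}\log\frac N{\varepsilon\delta}\,\log\frac1\delta\Big)$$
*plays.*

### 3.3 A Matching Lower Bound

For small $\varepsilon$, the budget in Corollary 4 exceeds $N$. We therefore cannot argue that the learner never visits a hidden part of the game. Instead, we adapt the relational adversary method of Aaronson (2006) to noisy observations.

Consider a finite family of instances $w$. In instance $w$, playing $x$ returns an independent Bernoulli reward with mean $f_w(x)\in[1/4,3/4]$, and the set of correct outputs is $\mathrm{Sol}(w)$.

**Lemma 5 (Noisy Adversary).** *Let $W,W'$ be random instances and $J$ an auxiliary random variable, such that $(W,W',J)$ and $(W',W,J)$ have the same law. Let $\mathcal G$ be a set of instances and $\alpha$ a nonnegative function. Suppose that:*

1. *almost surely, $(f_W(x)-f_{W'}(x))^2\le\alpha(W,W',J,x)+\alpha(W',W,J,x)$ for all $x$;*
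2. *$\mathbb E[\alpha(W,W',J,x)\mid W=w]\le\nu$ for all $w\in\mathcal G$ and all $x$;*
3. *with probability at least $1/2$, both $W,W'\in\mathcal G$ and $\mathrm{Sol}(W)\cap\mathrm{Sol}(W')=\emptyset$.*

*Then an algorithm that is correct with probability at least $2/3$ on every instance needs at least $1/(108\nu)$ plays.*

The proof is in Appendix B. We apply the lemma to a game with a hidden improving path of $r$ stages. At each stage, the path follows one of $\max\{A,r^2\}$ branches, all of nearly equal value. With at least $A$ branches, it is expensive to identify the right one directly. With at least $r^2$ branches, it is expensive to search beyond all of them at accuracy $r\varepsilon$.

The exponents in (1) can now be anticipated. A budget of $Ar/\varepsilon^2$ buys about $Ar^3$ estimates of accuracy $r\varepsilon$. These are likely to miss the later stages as long as $Ar^3\cdot r\max\{A,r^2\}\lesssim N$, which for $N\ge A^2$ means $r\lesssim\kappa$. Appendix C gives the construction and the proof.

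**Theorem 6.** *For $\varepsilon\le1/(20n)$, learning a pure $\varepsilon$-Nash equilibrium with probability at least $2/3$ requires $\Omega\big(n^{-5}A\varepsilon^{-2}\min\{\kappa,1/\varepsilon\}\big)$ plays, even in identical-interest games.*

Corollary 4 and Theorem 6 together give our main result.

**Theorem 7 (Minimax Sample Complexity).** *There are absolute constants $c,C>0$ such that, for all $n\ge2$, all $A_1,\dots,A_n\ge2$ and all $\varepsilon\le1/(20n)$,*
$$\frac c{n^5}\cdot\frac A{\varepsilon^2}\min\Big\{\kappa,\frac1\varepsilon\Big\}\;\le\;T^*\;\le\;Cn^5\cdot\frac A{\varepsilon^2}\min\Big\{\kappa,\frac1\varepsilon\Big\}\log\frac N\varepsilon.$$

For fixed $n$, sequential best response is thus near-optimal when $\varepsilon\ge1/\kappa$. Below this threshold, SCF improves on its bound by a factor of about $1/(\kappa\varepsilon)$. For binary actions, the complexity is $\varepsilon^{-2}\min\{2^{n/6},1/\varepsilon\}$, up to a factor $\mathrm{poly}(n)\log(1/\varepsilon)$. For two agents we always have $\kappa=1$, and the result covers mixed equilibria too.

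**Corollary 8.** *In two-agent potential games with $\varepsilon\le1/40$, the sample complexity of both pure and mixed $\varepsilon$-Nash equilibria is $\tilde\Theta((A_1+A_2)/\varepsilon^2)$.*

The lower bound for mixed equilibria is proved in Appendix C.2.

### 3.4 Markov Potential Games

Consider an episodic Markov game with $S$ states, $H$ steps, unknown transitions $P_h$, a fixed initial state $s_1$, and possibly random rewards in $[0,1]$. Let $V^\pi_{i,h}(s)$ be the value of agent $i$ under a Markov product policy $\pi$. Let $V^\dagger_{i,h}(s)$ be the value of its best response to $\pi_{-i}$. The policy is an $\varepsilon$-Nash equilibrium if $V^\dagger_{i,1}(s_1)-V^\pi_{i,1}(s_1)\le\varepsilon$ for all $i$.

Following Song et al. (2022), the game is a *Markov potential game* if there is a function $\Phi(\pi)$ such that every change of $\pi_i$ alone changes $V^\pi_{i,1}(s_1)$ and $\Phi(\pi)$ equally. The learner can only play whole episodes from $s_1$.

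We solve the stage games backwards with SCF, and reach them by replaying earlier policies, as in Wang et al. (2023) and Cui et al. (2023). To keep every stage game an exact potential game, we give all agents the same exploration bonus and sample continuation values by rollouts.

Let $\iota=\log(NSH/(\varepsilon\delta))$. For absolute constants $C_1,C_2$, set
$$\Lambda=C_1n^4H^2A\kappa\iota^2,\qquad T_0=\lceil C_2H^2S\Lambda/\varepsilon^2\rceil.$$

> **Algorithm 3: SCF with Policy Replay**
>
> Play $T_0$ *main episodes*, each with the most recently planned policy. Let $c_h(s)$ count their visits to $(h,s)$ so far. Plan before the first main episode, and again between main episodes whenever a count has just reached one of $1,2,4,\dots$. Planning consists of three steps.
> 1. Call $(h,s)$ *known* if $c_h(s)\ge\Lambda$. Set $b_h(s)=\sqrt{\Lambda/c_h(s)}$ for known pairs and $b_h(s)=H$ otherwise. The *bonus return* of a trajectory segment is the sum of its bonuses up to and including its first unknown pair, or over the whole segment if it has none.
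> 2. For $h=H,\dots,1$, define $\pi_h$ as follows.
>    - At unknown states, choose any joint action.
>    - At each known state $s$, start the algorithm of Corollary 4 with rewards divided by $3H$, accuracy $b_h(s)/(3H)$, and failure probability $\delta/(5SHT_0)$. Its output will be $\pi_h(s)$.
>    - Replay the policy of each past main episode eight times, up to step $h$. If the state reached has a running solver, play the solver's next query and then follow $\pi_{h+1},\dots,\pi_H$. Report for each agent its total reward from step $h$ plus the bonus return from step $h+1$.
> 3. Estimate the expected bonus return of $\pi$ from $s_1$ to within $\varepsilon/4$, using $O(H^2\iota/\varepsilon^2)$ episodes.
>
> Output the planned policy with the smallest estimated bonus return.

**Theorem 9.** *Let $\varepsilon,\delta\in(0,1/3]$. In every Markov potential game, with probability at least $1-\delta$, Algorithm 3 outputs a deterministic Markov $\varepsilon$-Nash equilibrium. It uses*
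$$O\big(n^4H^6S^2A\kappa\,\iota^3/\varepsilon^2\big)$$
*episodes. For two agents, this is $\tilde O(H^6S^2(A_1+A_2)/\varepsilon^2)$.*

The proof is in Appendix D. Since one-step games are a special case, Theorem 6 shows that $A\kappa$ is the optimal dependence on the action sets at the rate $\varepsilon^{-2}$, for fixed $n$. We do not claim optimality in $S$ or $H$.

## 4. Related Work

The closest work is that of Song et al. (2022). Their Nash-CA algorithm uses $\tilde O(\Phi_{\max}H^3S\sum_iA_i/\varepsilon^3)$ episodes, where $\Phi_{\max}$ is the range of the potential. Liu et al. (2021) use $\tilde O(H^4S^2\prod_iA_i/\varepsilon^2)$ episodes in general-sum games. Theorem 9 improves the first bound in $\varepsilon$ and the second in the action sets. For two agents it has the better dependence on both, at the price of larger powers of $H$ and, relative to Nash-CA, of $S$. Areyan Viqueira et al. (2019) learn equilibria by estimating the payoff table with progressive pruning. Policy-gradient and decentralised methods are studied by Leonardos et al. (2022), Ding et al. (2022), Barakat et al. (2026) and Etesami (2026), among others. They target mixed equilibria, and several work under information constraints that our central learner does not face.

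The query complexity of noiseless local search goes back to Aldous (1983), whose random start we use. Hidden improving paths are the standard hard instances there (Aldous, 1983; Aaronson, 2006; Zhang, 2009; Brânzei et al., 2024). From Aaronson we also take the idea of comparing two paths that share a prefix, and of charging each difference to the instance for which it is unlikely. Lemma 5 combines this idea with Le Cam's (1986) triangular discrimination. The nearly tied branches are what we add to make the path hard under noise.

Hill climbing with statistical tests appears in the PALO algorithm of Greiner (1996). Early rejection of poor candidates is due to Maron and Moore (1993) and Even-Dar et al. (2006). Our additions are the amortised bound of Lemma 2, the coarse accuracy of the random start, and the flooding step.

## 5. Conclusion

We have determined the sample complexity of pure equilibria in potential games, for all action sets and all accuracies $\varepsilon\le1/(20n)$, up to one logarithm and a polynomial in the number of agents. Two agents attain the single-agent dependence on actions and accuracy, also in Markov potential games. With more agents, the fast rate costs an additional factor $\kappa$.

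Three questions remain. Theorem 6 concerns pure equilibria, and mixed equilibria might admit a smaller coefficient for three or more agents. The powers of $n$, $S$ and $H$ in our bounds are not optimised. Lastly, we do not know whether decentralised learners can achieve the same rates.

## Appendix A. Analysis of Algorithms 1 and 2

### A.1 Proof of Lemma 2

**Step 1 (one iteration).** A maximiser of $f$ on $\Gamma(x)$ is never discarded, since its estimate in round $k$ is within $2^{1-k}$ of the largest. The last round has accuracy at most $\varepsilon/16$, so
$$f(y)\ge g(x)-\varepsilon/8.\tag{3}$$
If the algorithm returns $x$, then $f(y)-f(x)\le7\varepsilon/8$, and hence $g(x)-f(x)\le\varepsilon$. If it moves, then $f(y)-f(x)>3\varepsilon/8$.

A vertex $v$ that survives round $k$ satisfies $g(x)-f(v)\le4\cdot2^{-k}$. Hence the last round in which $v$ takes part has accuracy at least $\max\{(g(x)-f(v))/8,\ \varepsilon/32\}$. The costs of the rounds grow geometrically, so the iteration uses
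$$O\Big(L\sum_{v\in\Gamma(x)}\big(\varepsilon+g(x)-f(v)\big)^{-2}\Big)\tag{4}$$
samples. The term of the maximiser absorbs the final comparison of $x$ and $y$. In particular, (4) is $O(dL/\varepsilon^2)$. Call each summand of (4) the *charge* of $v$.

**Step 2 (vertices above $\theta$).** Let $x_0,x_1,\dots$ be the iterates, and let $s$ be the first index with $v\in\Gamma(x_s)$. For $t>s$, Inequality (3) gives
$$g(x_t)\ge f(x_t)\ge f(x_{s+1})+\tfrac38(t-s-1)\varepsilon\ge f(v)-\tfrac18\varepsilon+\tfrac38(t-s-1)\varepsilon.$$
Therefore $\varepsilon+g(x_t)-f(v)\ge\frac38(t-s+1)\varepsilon$, and this also holds for $t=s$. The charges of $v$ over the whole run sum to $O(\varepsilon^{-2})$.

**Step 3 (the other vertices).** At most $d$ vertices are charged in iteration $t$. If such a vertex has $f(v)\le\theta$, then $g(x_t)-f(v)\ge(3t/8-h)_+\,\varepsilon$. The total of these charges is at most
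$$\frac d{\varepsilon^2}\sum_{t\ge0}\big(1+(3t/8-h)_+\big)^{-2}=O\big(d(h+1)/\varepsilon^2\big).$$
Adding Steps 2 and 3 proves the lemma. ∎

### A.2 Proof of Theorem 3

**Step 1 (accuracy).** By the Azuma–Hoeffding inequality, each estimate is inaccurate with conditional probability at most $2e^{-2L}$. While all estimates are accurate, SCF makes $O(N/\varepsilon^3)$ of them. Indeed, sampling makes $dr^3\le d/\varepsilon^3$ and flooding makes at most $N$. Each of the at most two ascents has $O(1/\varepsilon)$ iterations, with $O(d\log(2/\varepsilon))$ estimates per iteration.

Take $L=C\log(N/(\varepsilon\delta))$ with $C$ large. Then all estimates are accurate with probability at least $1-\delta/2$, which we now assume. If $\Delta>1$, Lemma 2 with $\theta=1$ and $h=1/\varepsilon$ gives the claim. Suppose that $\Delta\le1$.

**Step 2 (sampling).** Let $\theta$ be the largest true value of a sampled vertex, and let
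$$K=\frac{N\log(2/\delta)}{dr^3}.$$
With probability at least $1-\delta/2$, at most $K$ vertices have value above $\theta$. This is trivial if $K\ge N$. Otherwise, the sample misses all of the $\lfloor K\rfloor+1$ highest vertices with probability at most $(1-K/N)^{dr^3}\le\delta/2$.

Sampling costs $O(dr^3L/\Delta^2)=O(drL/\varepsilon^2)$. It guarantees $|\hat\theta-\theta|\le\Delta$ and $f(x_0)\ge\theta-2\Delta$.

**Step 3 (the case $r^2\le d$).** By Lemma 2 with $h=2r$, the ascent costs $O((dr+K)L/\varepsilon^2)$.

**Step 4 (the case $r^2>d$).** The first ascent costs $O(drL/\varepsilon^2)$. If it is interrupted, it has gained at least $9\Delta$, so $f(z)\ge\theta+7\Delta$. The test has two properties:

- every admitted vertex has value above $\hat\theta+\Delta\ge\theta$;
- every tested vertex of value above $\theta+4\Delta$ is admitted.

Hence $z\in\mathcal C$ and $|\mathcal C|\le K$. Flooding tests at most $Kd$ vertices and costs $O(KdL/(r^2\varepsilon^2))$.

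The last ascent starts in $\mathcal C$, at a value of at least $\max_{\mathcal C}f-2\Delta\ge\theta+5\Delta$. By induction it stays in $\mathcal C$, since each new iterate is a neighbour of $\mathcal C$ with value above $\theta+4\Delta$. It can therefore gain at most $2\Delta$, so it makes at most $16r/3$ moves and costs $O(drL/\varepsilon^2)$.

**Step 5 (total).** In both cases the cost is
$$O\Big(\frac L{\varepsilon^2}\Big(dr+\log\frac2\delta\cdot\min\Big\{\frac N{dr^3},\frac N{r^5}\Big\}\Big)\Big).$$
By the choice of $r$, either $r^4\ge N/d^2$ or $r^6\ge N/d$. Thus the minimum is at most $dr$. The output comes from Algorithm 1, so it is an $\varepsilon$-local maximum. ∎

## Appendix B. Proof of the Noisy Adversary Lemma

We may assume that the algorithm makes exactly $T$ plays. Fix two instances $w,w'$. Let $P_t,Q_t$ be the laws, under these instances, of the transcript $\tau$ of the first $t$ queries and rewards. The two laws have the same support. Summing over this support, define
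$$Z_t=\sum_\tau\phi\big(P_t(\tau),Q_t(\tau)\big),\qquad\phi(a,b)=\frac{2ab}{a+b}.$$

**Step 1 (total decrease).** We have $Z_0=1$. By the Cauchy–Schwarz inequality,
$$1-Z_T=\sum_\tau\frac{(P_T(\tau)-Q_T(\tau))^2}{2(P_T(\tau)+Q_T(\tau))}\ge\mathrm{TV}(P_T,Q_T)^2.$$
If $\mathrm{Sol}(w)$ and $\mathrm{Sol}(w')$ are disjoint, correctness forces $\mathrm{TV}(P_T,Q_T)\ge1/3$. Then $1-Z_T\ge1/9$.

**Step 2 (one play).** Given the transcript, the law of the next query does not depend on the instance. Since $\phi$ is homogeneous of degree one, appending the query leaves the sum unchanged.

Let $a,b$ be the two probabilities of a transcript followed by a query $x$, and let $p,q$ be the two laws of the reward $y\in\{0,1\}$. Put $\beta=a/(a+b)$, $m=\beta p+(1-\beta)q$ and $\xi=p-q$. Then $p=m+(1-\beta)\xi$, $q=m-\beta\xi$ and $\sum_y\xi_y=0$. Consequently,
$$\sum_y\phi(ap_y,bq_y)=\phi(a,b)\sum_y\frac{p_yq_y}{m_y}=\phi(a,b)\Big(1-\beta(1-\beta)\sum_y\frac{\xi_y^2}{m_y}\Big).$$
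Here $\beta(1-\beta)\le1/4$, $\sum_y1/m_y\le16/3$ and $\phi(a,b)\le2\min\{a,b\}$. So this term decreases by at most
$$3\min\{a,b\}\,\big(f_w(x)-f_{w'}(x)\big)^2.$$
Let $\mu_{w,t}$ be the law of the $t$-th query under $w$. For $(w,w',j)$ in the support of $(W,W',J)$, the first assumption yields
$$Z_{t-1}-Z_t\le3\sum_x\Big(\mu_{w,t}(x)\,\alpha(w,w',j,x)+\mu_{w',t}(x)\,\alpha(w',w,j,x)\Big).$$

**Step 3 (averaging).** Sum over $t$, multiply by the indicator that $W,W'\in\mathcal G$, and take expectations. By Step 1 and the third assumption, the left side is at least $1/18$. By symmetry and the second assumption, the right side is at most $6\nu T$. Hence $T\ge1/(108\nu)$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 6

Order the agents so that $A_1=A$, and identify $V$ with the group $\prod_i\mathbb Z_{A_i}$. Set
$$r=\Big\lfloor\min\Big\{\kappa,\frac1{20n\varepsilon}\Big\}\Big\rfloor\ge1,\qquad B=\max\{A,r^2\}.$$
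If $r\ge2$, then (1) gives $r^4A^2\le N$ and $r^6A\le N$. That is,
$$r^4AB\le N\qquad\text{whenever }r\ge2.\tag{5}$$
In all cases, $r^2\le N/A$.

**Step 1 (the branches).** Choose distinct joint actions $y^0,\dots,y^{r^2-1}$ of agents $2,\dots,n$. For $0\le j<B$, define
$$\lambda^j=\big(j\bmod A,\ y^{\,j\bmod r^2}\big)\in V.$$
Let $\lambda=\lambda^j$ for a uniform index $j$. For all $a$ and $y$,
$$\Pr(\lambda_1=a)\le2/A,\qquad\Pr\big((\lambda_2,\dots,\lambda_n)=y\big)\le2/r^2.\tag{6}$$
The union of the branches is $D=\{[0,\lambda^j]_k:0\le j<B,\ 0\le k\le n\}$. It has at most $2nB$ elements.

Let $\zeta$ be uniform on $V$ and independent of $\lambda$, and define $\psi(v)=\sum_{k=1}^n\Pr([\lambda,\zeta]_k=v)$. By (6),
$$\Pr([\lambda,\zeta]_k=v)\le\Big(\prod_{i\le k}A_i\Big)^{-1}\Big(\prod_{2\le i\le k}A_i\Big)\frac2{r^2}=\frac2{Ar^2}.$$
Hence
$$\psi(v)\le\frac{2n}{Ar^2},\qquad\sum_v\psi(v)=n.\tag{7}$$

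**Step 2 (the game).** An instance is a sequence $w=(z^1,e^1,z^2,\dots,e^r,z^{r+1})$. In the random instance $W$, the points $z^t$ are independent and uniform on $V$. The offsets $e^t-z^t$ are copies of $\lambda$, independent of each other and of these points.

Place integer labels on joint actions as follows, for $t=1,\dots,r$. Here $\mathrm{dist}$ is the Hamming distance.

- **(a)** Every $x$ receives the label $n-\mathrm{dist}(x,z^1)$.
- **(b)** For all $j$ and $0\le k\le n$, the point $z^t+[0,\lambda^j]_k$ receives $3nt-k$.
- **(c)** For $1\le k\le n$, the point $[z^t,e^t]_k$ receives $3nt+k$.
- **(d)** For $1\le k\le n$, the point $[e^t,z^{t+1}]_k$ receives $3nt+n+k$.

Let $F_w(x)\in[0,5nr]$ be the largest label at $x$. All agents receive the same Bernoulli reward, with mean
$$f_w(x)=\tfrac14+2\varepsilon F_w(x)\in[\tfrac14,\tfrac34].$$

**Step 3 (the equilibrium is unique).** The top label is $3nr+2n$, at $z^{r+1}$. For every other label, there is a larger one at the same point or at an adjacent point:

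- In (a), move one coordinate towards $z^1$. The point $z^1$ itself also has the label $3n$.
- In (b), decrease $k$ by one. If $k=0$, use (c) with $k=1$.
- In (c) and (d), increase $k$ by one. The last label of (c) is followed by the first label of (d).
- For $t<r$, the last label of (d) is at $z^{t+1}$, which also has the label $3n(t+1)$.

Apply this to the largest label at some $x\ne z^{r+1}$. The larger label cannot be at $x$, so it is at a neighbour, and some agent gains at least $2\varepsilon$. Thus $\mathrm{Sol}(w)=\{z^{r+1}\}$, however the paths and branches intersect.

**Step 4 (the coupling).** Let $J$ be uniform on $\{1,\dots,r\}$ and independent of $W$. Obtain $W'$ by keeping $z^1,e^1,\dots,z^J$ and redrawing the rest of the sequence. Then $(W,W',J)$ and $(W',W,J)$ have the same law.

The two instances share the labels (a), the labels (b) with $t\le J$, and the labels (c) and (d) with $t<J$. We collect the remaining labels of an instance $w$ in two sets:

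- $E(w)$ is the set of points with a label (c) at stage $J$;
- $U(w)$ is the set of points with a label (d) at stage $J$, or with any label at a later stage.

Suppose that $x\notin U(W)\cup U(W')$. If also $x\notin E(W)\cup E(W')$, then $F_W(x)=F_{W'}(x)$. Otherwise, $x\in z^J+D$ has a shared label of at least $3nJ-n$, and its unshared labels are at most $3nJ+n$. Then $|F_W(x)-F_{W'}(x)|\le2n$.

At all other points the difference is at most $5nr$. So the first assumption of Lemma 5 holds with
$$\alpha(w,w',J,x)=16n^2\varepsilon^2\,\mathbf 1\{x\in E(w')\}+100n^2r^2\varepsilon^2\,\mathbf 1\{x\in U(w')\}.$$

**Step 5 (good instances).** Let $\mathcal G$ consist of the instances such that, for every $x$,
$$\sum_{t=1}^r\mathbf 1\{x-z^t\in D\}\le6n,\qquad\sum_{t=1}^r\frac{Ar^2}{2n}\,\psi(x-z^t)\le6n.\tag{8}$$
By (7), both sums have independent terms in $[0,1]$. If $r=1$, then (8) always holds.

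If $r\ge2$, the two means are $r|D|/N$ and $r^3A/(2N)$. By (5), both are at most $\mu=2n/A$. The Chernoff bound $\Pr(X\ge q)\le(e\mu/q)^q$, with $q=6n$, shows that each inequality fails at a given $x$ with probability at most $A^{-6n}$. Since $N\le A^n$, we obtain $\Pr(W\notin\mathcal G)\le2A^{-5n}\le1/8$.

The final points of $W$ and $W'$ coincide with probability $1/N\le1/4$. Hence the third assumption of Lemma 5 holds.

**Step 6 (the bound on $\nu$).** Condition on $W=w$ and $J=t$. Every point of $E(W')$ lies in $z^t+D$, and its first coordinate is that of the redrawn point $e^t$. By (6),
$$\Pr\big(x\in E(W')\mid w,t\big)\le\frac2A\,\mathbf 1\{x-z^t\in D\}.$$

The points with a label (d) at stage $t$ of $W'$ are distributed as $z^t+[\lambda,\zeta]_k$. They include $x$ with probability at most $\psi(x-z^t)$. At each later stage, the labels (b) and (c) lie in a uniform translate of $D$, and each of the $n$ points with a label (d) is uniform. Since $|D|+n\le3nB$,
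$$\Pr\big(x\in U(W')\mid w,t\big)\le\psi(x-z^t)+\frac{3nB(r-1)}N\le\psi(x-z^t)+\frac{3n}{Ar^3}.$$
The last step is trivial for $r=1$ and follows from (5) otherwise.

Average over $t$ and use (8). For $w\in\mathcal G$,
$$\mathbb E[\alpha(W,W',J,x)\mid W=w]\le16n^2\varepsilon^2\cdot\frac{12n}{Ar}+100n^2r^2\varepsilon^2\cdot\frac{12n^2+3n}{Ar^3}\le\frac{1500\,n^4\varepsilon^2}{Ar}.$$
By Lemma 5, $\Omega(Ar/(n^4\varepsilon^2))$ plays are needed. Finally, $r\ge\min\{\kappa,1/\varepsilon\}/(40n)$. ∎

### C.2 Proof of Corollary 8

The upper bound is Corollary 4 with $\kappa=1$. For the lower bound, assume that $A_1=A$. For each action $w$ of agent 1, let the common Bernoulli reward have mean $f_w(x)=\frac12+3\varepsilon\mathbf 1\{x_1=w\}$. Every mixed $\varepsilon$-Nash equilibrium gives $w$ probability at least $2/3$, so distinct instances have disjoint solution sets.

Apply Lemma 5 to independent uniform $W,W'$, with every instance good and $\alpha=9\varepsilon^2\mathbf 1\{x_1=w'\}$. Then $\nu=9\varepsilon^2/A$, so $\Omega(A/\varepsilon^2)$ plays are needed. ∎

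## Appendix D. Proof of Theorem 9

We fix a large $C_2$ first, and then a large $C_1$. For a planned policy $\pi$, let $G_h(s)$ be its expected bonus return from $(h,s)$. Thus $G_{H+1}=0$, and
$$G_h(s)=\begin{cases}b_h(s)+(P_hG_{h+1})(s,\pi_h(s))&\text{if }(h,s)\text{ is known},\\H&\text{otherwise}.\end{cases}$$
Known pairs have bonus at most $1$, so every bonus return lies in $[0,2H]$.

**Step 1 (the stage games are potential games).** Let $Q^\pi_{i,h}(s,x)$ be the expected reward of agent $i$ from step $h$ onwards, when $x$ is played at $(h,s)$ and $\pi$ is followed afterwards. The solver at a known pair receives unbiased samples, with values in $[0,3H]$, of
$$q_i(x)=Q^\pi_{i,h}(s,x)+(P_hG_{h+1})(s,x).$$

A known pair has been visited. Hence some deterministic Markov policy $\sigma$ reaches it with probability $p>0$. Let $\sigma^x$ follow $\sigma$ through step $h$, except that it plays $x$ at $(h,s)$, and follow $\pi$ afterwards. Then
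$$V^{\sigma^x}_{i,1}(s_1)=p\,Q^\pi_{i,h}(s,x)+(\text{a term independent of }x).$$
Changing $x_i$ changes only the policy of agent $i$. Therefore $\Phi(\sigma^x)/p+(P_hG_{h+1})(s,x)$ is a potential for $(q_i)_i$.

**Step 2 (the solvers finish and succeed).** At a known pair, $b_h(s)^2=\Lambda/c_h(s)\ge1/T_0$. By Corollary 4, the solver needs
$$O\Big(n^4A\kappa H^2\,\frac{c_h(s)}\Lambda\,(\iota+\log C_1)^2\Big)$$
samples. This is at most $c_h(s)$ when $C_1$ is large.

Let $m_h(s)$ be the sum, over past main episodes, of the probability that the policy of that episode visits $(h,s)$. The process $\exp(c_h(s)-(e-1)m_h(s))$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta/5$,
$$c_h(s)\le2m_h(s)+\log(5SH/\delta)$$
at all times and for all pairs. At known pairs, this gives $m_h(s)\ge c_h(s)/4$.

Given the past, the number of visits to $(h,s)$ during the replay for step $h$ is a sum of independent indicators. Its mean is $8m_h(s)\ge2c_h(s)$. By the Chernoff bound, it is below $c_h(s)$ with probability at most $e^{-\Lambda/4}$.

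There are at most $SHT_0$ solvers in total. For large $C_1$, with probability at least $1-3\delta/5$, all of them receive enough samples and succeed. On this event, $\pi_h(s)$ is a pure $b_h(s)$-Nash equilibrium of $(q_i)_i$ at every known pair of every plan. If a solver does not finish, the algorithm may choose $\pi_h(s)$ arbitrarily.

**Step 3 (the bonus return bounds the Nash gap).** We show by backward induction that
$$V^\dagger_{i,h}(s)\le V^\pi_{i,h}(s)+G_h(s).\tag{9}$$
At an unknown pair, this holds because $G_h(s)=H$. At a known pair, the induction hypothesis and Step 2 give
$$V^\dagger_{i,h}(s)\le\max_{x_i}q_i\big(x_i,\pi_{h}(s)_{-i}\big)\le q_i(\pi_h(s))+b_h(s)=V^\pi_{i,h}(s)+G_h(s).$$

**Step 4 (some plan has a small bonus return).** Suppose that a main episode visits $(h,s)$ after $j$ earlier visits. The count used by the current plan is at least $j/2$. The bonus is always at most $H$, and it is at most $\sqrt{2\Lambda/j}$ if $j\ge2\Lambda$.

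Write $c_h(s)$ for the final counts, so that $\sum_sc_h(s)=T_0$. By the Cauchy–Schwarz inequality, the realised bonus returns of all main episodes sum to at most
$$3\Lambda H^2S+\sum_{h,s}2\sqrt{2\Lambda c_h(s)}\le3\Lambda H^2S+3H\sqrt{\Lambda ST_0}.$$
By the Azuma–Hoeffding inequality, with probability at least $1-\delta/5$, the sum of their conditional expectations exceeds this by at most $O(H\sqrt{T_0\iota})$. The average of $G_1(s_1)$ over the main episodes is therefore $O(\varepsilon/\sqrt{C_2})\le\varepsilon/2$. Some planned policy has $G_1(s_1)\le\varepsilon/2$.

With probability at least $1-\delta/5$, all estimates in the third planning step are within $\varepsilon/4$. The output then has $G_1(s_1)\le\varepsilon$, so it is an $\varepsilon$-Nash equilibrium by (9).

**Step 5 (the number of episodes).** There are at most $1+SH(1+\log_2T_0)=O(SH\iota)$ plans. Each uses at most $8HT_0+O(H^2\iota/\varepsilon^2)=O(HT_0)$ episodes. The total is
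$$O(SH^2\iota\,T_0)=O\big(n^4H^6S^2A\kappa\,\iota^3/\varepsilon^2\big).\qquad∎$$
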